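# Optimal Rank Dependence of Variance-Reduced Schatten Descent under Affine and Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem shows that Schatten-$p$ descent with momentum variance reduction finds an $\epsilon$-stationary point in $O(\epsilon^{-3})$ gradient evaluations, even when smoothness and noise grow affinely with the gradient norm. For $m\times n$ matrices with $r=\min\{m,n\}$, its bound scales as $\sqrt r$ in the nuclear geometry and as $r^2$ in the spectral geometry of Muon. Under the same assumptions we reduce these factors to $1$ and $r$. For general $p$ we obtain $r^{(1-2/p)_+}$ with no logarithms, and the affine slopes disappear from the leading term. A lower bound for randomized algorithms shows that this term is optimal up to an absolute constant. Both bounds extend to infinite variance, where the optimal exponent of $r$ has a phase transition. In the Muon geometry with moments of order $\alpha\in(1,2]$, that exponent is $\max\{1,\frac1{2(\alpha-1)}\}$.

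## 1 Introduction

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum. This is steepest descent in the spectral norm (Bernstein & Newhouse, 2024), the case $p=\infty$ of a family indexed by the Schatten-$p$ norms. All these norms agree up to powers of $r$. A guarantee can therefore distinguish between the geometries only through its dependence on $r$.

The Euclidean theory is well developed. SPIDER (Fang et al., 2018), STORM (Cutkosky & Orabona, 2019) and PAGE (Li et al., 2021) reach the exponent $\epsilon^{-3}$, which is optimal (Arjevani et al., 2023). Liu et al. (2023) allow generalized smoothness and affine noise. Fradin et al. (2025) and Jiang (2026) determine the complexity when the noise and its differences have bounded moments of possibly different orders below two.

Less is known for matrices. Without variance reduction, Zhang & Lin (2026) and Hübler et al. (2026) find the optimal dependence on $r$ in the spectral geometry, with noise measured in the nuclear norm. With variance reduction, Qian et al. (2025) and Khirirat et al. (2025) give upper bounds under bounded variance.

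The closest result is Theorem 3 of Anonymous (2026), which we call *the SSMD-MVR theorem*. It gives the rate $O(T^{-1/3})$ for every $p$ under affine bounds on the smoothness, the noise and the noise differences. Its exponent in $T$ is optimal. We show that its dependence on $r$ is suboptimal for every $p\ne2$, and we determine the correct dependence.

**Organization.** Section 2 fixes notation and the oracle model. Section 3 states the assumptions and results, and Section 4 concludes. Appendix A proves two geometric lemmas, Appendix B the upper bound, and Appendix C the lower bound.

### 1.1 Summary of Results

**A multilevel estimator.** We keep the Schatten step and the two-point oracle of SSMD-MVR, and replace its momentum by the estimator in Algorithm 1. Nested reference points appear in SNVRG (Zhou et al., 2020) and in tree-based estimators (Asi et al., 2021; Arora et al., 2023). Random refresh times appear in PAGE. Our analysis of their combination rests on two observations.

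1. Splitting a noise difference at a level-dependent singular value lets us use the two noise assumptions jointly.
2. Memoryless refresh times let us charge the affine errors to the average gradient norm along the trajectory. The distance between refreshes is then not limited by the smoothness constants.

> **Algorithm 1: Multilevel Schatten descent**
>
> **Input:** $W_0$, step size $\eta$, horizon $T$, depth $J$, batch sizes $k_0,\dots,k_J>0$.
>
> Set $j_0=0$. Draw $j_1,j_2,\dots$ independently from $\{0,\dots,J\}$ with $\Pr(j_t\le j)=2^{j-J}$.
>
> **For** $t=0,\dots,T-1$:
> 1. Draw $\lceil k_{j_t}\rceil$ fresh samples. Write $\operatorname{avg}$ for the average over them.
> 2. If $j_t=0$, set $M_t=\operatorname{avg}\nabla f(W_t;\xi)$.
> 3. Otherwise let $\tau(t)=\max\{u<t:j_u<j_t\}$ and set $M_t=M_{\tau(t)}+\operatorname{avg}[\nabla f(W_t;\xi)-\nabla f(W_{\tau(t)};\xi)]$.
> 4. Set $W_{t+1}=W_t-\eta\,\mathcal D_p(M_t)$, where $\mathcal D_p$ is the Schatten direction of Section 2.

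**Informal statement of theorems.** Let $\Delta$ be the initial gap. Let $(L_0,L_1)$, $(\sigma_0,\sigma_1)$ and $(\delta_0,\delta_1)$ be the intercepts and slopes in the bounds on smoothness, noise and noise differences. Take the intercepts to be positive.

**Theorem 1 (Informal; finite variance).** *Under the assumptions of the SSMD-MVR theorem, the minimax number of gradient evaluations for small $\epsilon$ is*
$$\Theta\big(r^{(1-2/p)_+}\,\Delta\sigma_0\delta_0\,\epsilon^{-3}\big)\qquad\text{for every }p\in[1,\infty].$$

**Theorem 2 (Informal; heavy tails).** *Let $p=\infty$, and assume only moments of order $\alpha\in(1,2]$ in both noise conditions. The minimax number of evaluations for small $\epsilon$ is*
$$\Theta\Big(r^{\max\{1,\frac1{2(\alpha-1)}\}}\,\frac{\Delta\delta_0}{\epsilon^2}\Big(\frac{\sigma_0}{\epsilon}\Big)^{\frac1{\alpha-1}}\Big),$$
*up to a power of $\log r$ at $\alpha=3/2$.*

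The formal results cover every $p$ and two different moment orders.

**Comparison to related works.** The table gives the power of $r$ multiplying $\epsilon^{-3}$ when all problem constants are fixed and positive.

| Result | $p=1$ | $1\le p\le2$ | $2\le p\le\infty$ | $p=\infty$ |
|---|---|---|---|---|
| SSMD-MVR theorem | $\sqrt r$ | $r^{1/p-1/2}$ | $r^{2-4/p}$ | $r^2$ |
| Upper bound (Theorem 3) | $1$ | $1$ | $r^{1-2/p}$ | $r$ |
| Lower bound (Theorem 4) | $1$ | $1$ | $r^{1-2/p}$ | $r$ |

Two special cases were already available, both with zero slopes. At $p=2$ our bounds reduce to those of Fradin et al. (2025) and Jiang (2026). For $p\ge2$ and finite variance, the analyses of Qian et al. (2025) and Anonymous (2026) give $r^{1-2/p}$ once a large initial batch is added. In that case our contribution is the lower bound.

## 2 Mathematical Preliminaries

We write $\|X\|_v$ for the Schatten-$v$ norm, so $\|X\|_2$ is the Frobenius norm. Throughout,
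$$\tfrac1p+\tfrac1q=1,\qquad \bar p=\min\{p,2\},\qquad \bar q=\max\{q,2\},\qquad \rho=r^{(1/q-1/2)_+}.$$
For a moment order $\mu>1$, put $\mu'=\mu/(\mu-1)$. For a random matrix $X$, put $|X|_{v,\mu}=(\mathbb E\|X\|_v^\mu)^{1/\mu}$.

If $v\le w$, then
$$\|X\|_w\le\|X\|_v\le(\operatorname{rank}X)^{1/v-1/w}\|X\|_w. \tag{1}$$
In particular, $\|X\|_q\le\rho\|X\|_{\bar q}$ and $\|X\|_{\bar p}\le\rho\|X\|_p$.

The direction $\mathcal D_p(M)$ is a measurable choice satisfying $\|\mathcal D_p(M)\|_p\le1$ and $\langle M,\mathcal D_p(M)\rangle=\|M\|_q$.

We use two classical inequalities for fixed matrices $X_i$ and independent uniform signs $s_i$:

- $\mathbb E\|\sum s_iX_i\|_v^v\le\sum\|X_i\|_v^v$ for $1\le v\le2$ (McCarthy, 1967).
- $\mathbb E\|\sum s_iX_i\|_v^2\le(v-1)\sum\|X_i\|_v^2$ for $2\le v<\infty$ (Ball et al., 1994).

Let $X_1,\dots,X_k$ be independent copies of a random matrix $X$, independent of the signs. By Jensen's inequality,
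$$\mathbb E\Big\|\frac1k\sum_{i=1}^ks_iX_i\Big\|_v\le\sqrt v\;k^{-1/\mu'}\,|X|_{v,\mu}\qquad(1<\mu\le\min\{v,2\},\ v<\infty). \tag{2}$$

**Oracle model.** We use the protocol of Arjevani et al. (2023). In each round a randomized algorithm chooses at most $K$ points, where $K\ge2$ is fixed. It then receives $f(\cdot;\xi)$ and $\nabla f(\cdot;\xi)$ at these points for one fresh sample $\xi$. It may output any point. Algorithm 1 uses $K=2$ and ignores function values.

## 3 Main Theoretical Results

Fix $\alpha,\beta\in(1,2]$. Write $N(W)=\nabla f(W;\xi)-\nabla F(W)$, and let $S(W,W')$ be the maximum of $\|\nabla F\|_q$ on the segment $[W,W']$. The following conditions hold for all $W,W'$.

**Assumption 1 (Regularity and unbiasedness).** $F=\mathbb Ef(\cdot;\xi)$ is continuously differentiable, $F(W_0)-\inf F\le\Delta$, and $\mathbb EN(W)=0$.

**Assumption 2 (Clipped Schatten smoothness).**
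$$\|\nabla F(W)-\nabla F(W')\|_{\bar q}\le(L_0+L_1S(W,W'))\,\|W-W'\|_{\bar p}.$$

**Assumption 3 (Affine noise).** $|N(W)|_{2,\alpha}\le\sigma_0+\sigma_1\|\nabla F(W)\|_q$.

**Assumption 4 (Affine noise differences).** With the same sample at both points,
$$|N(W)-N(W')|_{q,\beta}\le(\delta_0+\delta_1S(W,W'))\,\|W-W'\|_p.$$

The hypotheses of the SSMD-MVR theorem imply these assumptions with $\alpha=\beta=2$ and the same constants.

For a target accuracy $\epsilon>0$, set
$$L=L_0+\epsilon L_1,\qquad\sigma=\sigma_0+\epsilon\sigma_1,\qquad\delta=\delta_0+\epsilon\delta_1,\qquad\nu_0=\sigma_0+\sigma_1\|\nabla F(W_0)\|_q.$$
By enlarging constants if necessary, assume $L,\delta,\Delta>0$ and $\sigma\ge\epsilon$. Define
$$b=\Big(\frac{\rho\sigma}\epsilon\Big)^{\alpha'},\qquad D=\frac{\rho^2L\Delta}{\epsilon^2},\qquad\Gamma=r^{\left(\frac1q-\frac{\alpha'}{2\beta}\right)_+},\qquad V=\Gamma\,b^{1/\beta}\,\frac{\delta\Delta}{\epsilon^2}.$$
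Put $\Gamma_0=1$ if $\alpha=2$, and $\Gamma_0=\Gamma$ otherwise. Let $\gamma=\max\{\alpha',\beta'\}$. We call the exponents *critical* if $\alpha<2$ and $\alpha'q=2\beta$.

Finally, let $G(W)=1+\|\nabla F(W)\|_q/\epsilon$. The three affine expressions, evaluated at $\|\nabla F(W)\|_q$, are at most $LG(W)$, $\sigma G(W)$ and $\delta G(W)$.

**Lemma 1 (One step).** *Let Assumptions 1 and 2 hold. Let $\eta=\epsilon/(8\rho^2L)$ and $W'=W-\eta\mathcal D_p(M)$. Then $G\le2G(W)$ on $[W,W']$, and*
$$F(W')\le F(W)-\eta\|\nabla F(W)\|_q+2\eta\|M-\nabla F(W)\|_q+\tfrac18\eta\epsilon\,G(W).$$

The next lemma trades the two noise assumptions against each other. Call a pair $(A,B)$ *admissible* if, for every centered random $m\times n$ matrix $Y$ and all independent copies $Y_1,\dots,Y_k$,
$$\mathbb E\Big\|\frac1k\sum_{i=1}^kY_i\Big\|_q\le8\Big(A\,|Y|_{2,\alpha}\,k^{-1/\alpha'}+B\,|Y|_{q,\beta}\,k^{-1/\beta'}\Big).$$

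**Lemma 2 (Averaging under two moment bounds).** *Let $e=(1/q-1/\beta)_+$ and $a=1/\max\{q,\alpha\}-1/2$. The following pairs are admissible:*

1. *$(\rho,0)$, for every $q$;*
2. *$(0,r^e)$, if $q\le4$;*
3. *$(\rho x^a,x^{-e})$ for every $x\in[1/r,1]$, if $q<\beta$;*
4. *$(2^{-j},\sqrt{j+1})$ for every integer $j\ge0$, if $q>4$.*

Both lemmas are proved in Appendix A.

**Theorem 3 (Convergence of multilevel Schatten descent).** *Under Assumptions 1–4, Algorithm 1 with the parameters of Appendix B satisfies*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(W_t)\|_q\le\epsilon.$$
*Its expected number of gradient evaluations is at most*
$$C\Big[\min\{V,\,Db\}+D+\Gamma_0\,b\,\Big(1+\frac{\nu_0}\sigma\Big)\Big]. \tag{3}$$
*For noncritical exponents, $C$ depends only on $p,\alpha,\beta$, and it is absolute when $\alpha=\beta=2$. For critical exponents it contains an additional factor $\log^{\gamma+1}(2r)$.*

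The proof is in Appendix B. Substituting $\alpha=\beta=2$, for which $\Gamma=\rho$, gives the following.

**Corollary 1 (Finite variance).** *Under the hypotheses of the SSMD-MVR theorem, for every $p\in[1,\infty]$, it suffices to use*
$$O\Big(\rho^2\Big[\frac{\Delta\sigma\delta}{\epsilon^3}+\frac{L\Delta+\sigma(\sigma+\nu_0)}{\epsilon^2}\Big]\Big)$$
*gradient evaluations in expectation, with an absolute constant.*

To compare, recall that the SSMD-MVR theorem certifies accuracy $\epsilon$ only for $T\ge(\mathcal C_1/\epsilon)^3$. For its free parameters $c,\eta_0>0$, its leading constant satisfies
$$\mathcal C_1\ge\frac\Delta{\eta_0}+\rho\max\{\sigma_0,c\sigma_1\}+\rho\,r^{(1/p-1/2)_+}\eta_0\delta_0,\qquad\frac1{\eta_0}\ge\rho^2\max\Big\{L_1,\frac{L_0}c\Big\}.$$
For nonnegative $x,y,z$ we have $(x+y+z)^3\ge xyz+xy^2$. Hence, for every choice of $c$ and $\eta_0$,
$$\mathcal C_1^3\ge\rho^2r^{(1/p-1/2)_+}\Delta\sigma_0\delta_0+\rho^4\Delta\sigma_0\max\{L_1\sigma_0,\,L_0\sigma_1\}.$$
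In Corollary 1, the coefficient of $\epsilon^{-3}$ is $O(\rho^2\Delta\sigma_0\delta_0)$. This removes the factor $r^{1/p-1/2}$ for $p<2$, and it removes the second term entirely. If $\sigma_0\delta_0=0$, the complexity becomes $O(\epsilon^{-2})$.

**Theorem 4 (Lower bound).** *Let $L_1=\sigma_1=\delta_1=0$. Define*
$$(b_*,r_*)=\begin{cases}(b,\ 1),&\Gamma=1,\\[2pt] \big((r^{1/q-1/\alpha}\sigma/\epsilon)^{\alpha'},\ r^{1/p}\big),&\Gamma>1.\end{cases}$$
*There are $c,C>0$, depending only on $\alpha$ and $\beta$, with the following property. Suppose that $\sigma\ge Cr_*\epsilon$, $D\ge C$ and $V\ge Cb_*$. Let $m=r$, and let $n$ be sufficiently large in terms of $K$ and the other parameters. Suppose an algorithm outputs $\widehat W$ with $\mathbb E\|\nabla F(\widehat W)\|_q\le\epsilon$ on every instance satisfying Assumptions 1–4 and $f\ge0$. Then on some such instance its expected number of rounds is at least*
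$$c\,\big[\min\{V,\,Db_*\}+D\big].$$

The proof is in Appendix C. These instances also satisfy the assumptions with any positive slopes. When $\alpha=2$ we have $b_*=b$, so with zero slopes Theorems 3 and 4 match throughout the stated parameter range.

**Corollary 2 (Minimax complexity).** *Let $\alpha'<2\beta'$, which holds whenever $\alpha\ge\beta$ or $\alpha>4/3$. Fix $r$, positive $L_0,\sigma_0,\delta_0,\Delta$, and arbitrary slopes. For all sufficiently small $\epsilon$, the minimax expected number of evaluations, in the worst case over shapes with $\min\{m,n\}=r$, is*
$$\Theta\bigg(r^{\frac{\alpha'}\beta\left(\frac1q-\frac12\right)_++\left(\frac1q-\frac{\alpha'}{2\beta}\right)_+}\;\frac{\Delta\delta_0}{\epsilon^2}\Big(\frac{\sigma_0}\epsilon\Big)^{\alpha'/\beta}\bigg).$$
*The constants depend only on $p,\alpha,\beta$, and are absolute when $\alpha=\beta=2$. For critical exponents the upper bound has the extra factor $\log^{\gamma+1}(2r)$.*

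*Proof.* Apply Lemma 1 at accuracy $1$ with $M=\nabla F(W_0)$. It bounds $\|\nabla F(W_0)\|_q$, and hence $\nu_0$, uniformly over the class.

As $\epsilon\to0$, we have $(L,\sigma,\delta)\to(L_0,\sigma_0,\delta_0)$. The quantities $V$, $D$ and $b$ have orders $\epsilon^{-2-\alpha'/\beta}$, $\epsilon^{-2}$ and $\epsilon^{-\alpha'}$, and $b_*$ has the same order as $b$. Since $\alpha'<2\beta'$, it follows that $D+b+b_*=o(V)$ and $V=o(Db_*)$. Thus Theorem 4 applies, and both bounds have order $V$. ∎

Theorems 1 and 2 are special cases. In the setting of Theorem 2, using only pairs 1 and 2 of Lemma 2, with the schedule of Case 1 in Appendix B.2, gives the exponent $\frac1{2(\alpha-1)}+1-\frac1\alpha$. This exceeds the optimal exponent for every $\alpha<2$. Pair 3 closes the gap.

## 4 Conclusion

We have determined the optimal rank dependence of variance reduction in every Schatten geometry, under the assumptions of the SSMD-MVR theorem and under a heavy-tailed extension of them.

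Several questions remain open. A logarithmic gap remains at critical exponents. The last term of (3) is not shown to be optimal when it dominates. The lower bound uses wide matrices, and the algorithm's parameters depend on the problem constants. Finally, our comparison is with the SSMD-MVR *guarantee*: we do not prove that its single-momentum algorithm is itself suboptimal.

## A Background Mathematics

### A.1 Proof of Lemma 1

Let $\bar G$ be the maximum of $G$ on $[W,W']$, which is finite by continuity. For $Z$ on this segment, Assumption 2 and (1) give
$$\|\nabla F(Z)-\nabla F(W)\|_q\le\rho^2L\bar G\eta=\epsilon\bar G/8.$$
Hence $\bar G\le G(W)+\bar G/8$, and so $\bar G\le2G(W)$.

Integrating Assumption 2 along the segment gives
$$F(W')\le F(W)-\eta\langle\nabla F(W),\mathcal D_p(M)\rangle+\tfrac12L\bar G\rho^2\eta^2.$$
The last term is at most $\eta\epsilon G(W)/8$. By Hölder's inequality,
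$$\langle\nabla F(W),\mathcal D_p(M)\rangle\ge\|M\|_q-\|M-\nabla F(W)\|_q\ge\|\nabla F(W)\|_q-2\|M-\nabla F(W)\|_q.\qquad∎$$

### A.2 Proof of Lemma 2

For a random matrix $X$, let $\mathcal R(X)=\mathbb E\|k^{-1}\sum_is_iX_i\|_q$. By symmetrization, the quantity to be bounded is at most $2\mathcal R(Y)$. The triangle inequality gives $\mathcal R(Y'+Y'')\le\mathcal R(Y')+\mathcal R(Y'')$, whether or not the parts are centered.

Using a measurable singular value decomposition, write $Y=Y_{\le u}+Y_{>u}$, where $Y_{\le u}$ keeps the $u$ largest singular values. Every singular value of $Y_{>u}$ is at most $u^{-1/v}\|Y\|_v$. This gives the standard estimate
$$\|Y_{>u}\|_w\le u^{1/w-1/v}\|Y\|_v\qquad(v\le w). \tag{4}$$

*Pair 1.* Use $\|\cdot\|_q\le\rho\|\cdot\|_2$ and (2) with $(v,\mu)=(2,\alpha)$.

*Pair 2.* Let $v=\max\{q,\beta\}\le4$. Use $\|\cdot\|_q\le r^e\|\cdot\|_v$, then (2) with $\mu=\beta$, and then $\|Y\|_v\le\|Y\|_q$.

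*Pair 3.* Let $u=\lceil xr\rceil\le2xr$ and $v=\max\{q,\alpha\}\le2$. By (1) and (2),
$$\mathcal R(Y_{\le u})\le\sqrt2\,r^{1/q-1/v}u^{1/v-1/2}\,|Y|_{2,\alpha}k^{-1/\alpha'}\le2\rho x^a\,|Y|_{2,\alpha}k^{-1/\alpha'}.$$
For the other part, apply (2) with $v=\mu=\beta$, and then (4):
$$\mathcal R(Y_{>u})\le\sqrt2\,(r/u)^e\,|Y|_{q,\beta}k^{-1/\beta'}\le\sqrt2\,x^{-e}\,|Y|_{q,\beta}k^{-1/\beta'}.$$

*Pair 4.* Let $u=16^j$. By (4), $\|Y_{>u}\|_4\le2^{-j}\|Y\|_2$. Since $q>4$, inequality (2) with $v=4$ gives
$$\mathcal R(Y_{>u})\le2\cdot2^{-j}\,|Y|_{2,\alpha}k^{-1/\alpha'}.$$
Now let $v=\min\{q,4(j+1)\}$. Then $\|Y_{\le u}\|_v\le u^{1/v-1/q}\|Y\|_q\le2\|Y\|_q$. Since $v\le q$, inequality (2) gives
$$\mathcal R(Y_{\le u})\le4\sqrt{j+1}\,|Y|_{q,\beta}k^{-1/\beta'}.\qquad∎$$

## B Convergence of Multilevel Schatten Descent

Throughout this appendix,
$$\eta=\frac\epsilon{8\rho^2L},\qquad\ell=\frac{\epsilon\,b^{1/\beta'}}\delta\cdot\frac{\Gamma_0}\Gamma,\qquad\kappa=\frac{\nu_0}\sigma,\qquad G_t=G(W_t),\qquad\mathcal G=\sum_{t<T}\mathbb EG_t.$$
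Lemma 1 gives $G_t\le2^tG_0$, so $\mathcal G$ is finite.

A *schedule* consists of numbers $k_j>0$ and admissible pairs $(A_j,B_j)$, with $(A_0,B_0)=(\rho,0)$. Its error at level $j$ is
$$\theta_j=A_j\sigma k_j^{-1/\alpha'}+B_j\delta\ell\,2^{-j}k_j^{-1/\beta'}.$$
Constants $C$ have the dependence stated in Theorem 3, including the logarithmic factor at critical exponents. The proof uses two intermediate lemmas.

**Lemma 3 (Batch sizes).** *There is a schedule with $\sum_{j\ge0}\theta_j\le\epsilon/512$ and $\sum_{j\ge0}2^jk_j\le C\Gamma_0b$.*

**Lemma 4 (Tracking error).** *Suppose that $\sum_{j\le J}\theta_j\le\epsilon/512$, and that $J=0$ or $2^J\eta\le\ell$. Then*
$$\sum_{t<T}\mathbb E\|M_t-\nabla F(W_t)\|_q\le\frac\epsilon{16}\big(\mathcal G+2^J\kappa\big).$$

### B.1 Proof of Theorem 3

Use the schedule of Lemma 3. Let $J\ge0$ be the largest integer with
$$2^J\le\max\{1,\ \min\{\ell/\eta,\ \Gamma_0b\}\},$$
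and let $T=\lceil32D+2^J\kappa\rceil$. Note that $32D=4\Delta/(\epsilon\eta)$.

*Accuracy.* Put $X=\sum_{t<T}\mathbb E\|\nabla F(W_t)\|_q$, so that $\epsilon\mathcal G=\epsilon T+X$. Sum Lemma 1 over $t$ and apply Lemma 4:
$$X\le\frac\Delta\eta+\frac{\epsilon T+X}4+\frac{\epsilon2^J\kappa}8\le\frac X4+\frac58\epsilon T.$$
Hence $X\le\epsilon T$.

*Cost.* Step $0$ uses $\lceil k_0\rceil\le C\Gamma_0b$ evaluations. Since $\Pr(j_t=j)\le2^{j-J}$ and $2^J\le\Gamma_0b$, each later step uses in expectation at most
$$2+2^{1-J}\sum_j2^jk_j\le C\Gamma_0b\,2^{-J}$$
evaluations. Also $2^{J+1}\ge\min\{\ell/\eta,\Gamma_0b\}$. The total is therefore at most
$$C\Gamma_0b(1+\kappa)+CD\max\{1,\ \Gamma_0b\eta/\ell\}.$$
Because $D\eta=\Delta/(8\epsilon)$, we have $D\Gamma_0b\eta/\ell=V/8$. This proves (3) when $V\le Db$.

If $V>Db$, take instead $J=0$ and $k_0=512^{\alpha'}b$, with the same formula for $T$. Then $\theta_0=\epsilon/512$, the accuracy argument is unchanged, and the cost is at most $Cb(D+1+\kappa)$. ∎

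### B.2 Proofs of the Intermediate Lemmas

**Proof of Lemma 3.** We will choose admissible pairs and numbers $y_j>0$, with $y_0=1$, such that
$$(A_j/\rho)^{\alpha'}\le y_j,\qquad(B_j2^{-j}\Gamma_0/\Gamma)^{\beta'}\le y_j. \tag{5}$$
Given these, define
$$c_j=2^jy_j,\qquad Z=\sum_{j\ge0}c_j^{1/(\gamma+1)},\qquad w_j=\frac{c_j^{1/(\gamma+1)}}Z,\qquad k_j=b\,y_j\Big(\frac{1024}{w_j}\Big)^\gamma.$$
By (5), each of the two terms of $\theta_j$ is at most $\epsilon w_j/1024$. Thus $\sum_j\theta_j\le\epsilon/512$. Moreover, $\sum_j2^jk_j=1024^\gamma bZ^{\gamma+1}$. It remains to achieve $Z^{\gamma+1}\le C\Gamma_0$. We specify the levels $j\ge1$, using $\alpha',\beta'\ge2$.

*Case 1: $q\le4$, and either $\alpha=2$ or $q\ge\beta$.* Here $\Gamma=r^e$ and $\Gamma_0=1$. Use pair 2 and $y_j=4^{-j}$. Then $c_j=2^{-j}$, so $Z$ is bounded in terms of $\gamma$.

*Case 2: $q>4$.* Here $\Gamma=\Gamma_0=1$. Use pair 4 with index $j$, and $y_j=(j+1)4^{-j}\le1$. Then $c_j=(j+1)2^{-j}$, so $Z$ is again bounded in terms of $\gamma$.

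These two cases cover $\alpha=\beta=2$, with an absolute constant.

*Case 3: $\alpha<2$ and $q<\beta$.* Here $\Gamma_0=\Gamma$ and $a,e>0$. Put
$$h=e+\frac{a\alpha'}{\beta'},\qquad\omega=e-\frac{a\alpha'}\beta,\qquad j_*=h\log_2r.$$

- For $1\le j\le j_*$, use pair 3 with $x_j=2^{-j/h}\in[1/r,1]$, and let $y_j=x_j^{a\alpha'}$.
- For $j>j_*$, use pair 2, and let $y_j=(r^e2^{-j})^{\beta'}$.

Both choices satisfy (5). They give
$$c_j=2^{j\omega/h}\quad(0\le j\le j_*),\qquad c_j=r^\omega2^{-(\beta'-1)(j-j_*)}\quad(j>j_*).$$
Summing the geometric series yields $Z^{\gamma+1}=O(r^{\omega_+})$ if $\omega\ne0$, and $Z^{\gamma+1}=O(\log^{\gamma+1}(2r))$ if $\omega=0$.

It remains to identify $\omega$. If $q\le\alpha$, then $a\alpha'=\alpha'/2-1$, so $\omega=1/q-\alpha'/(2\beta)$. Hence $r^{\omega_+}=\Gamma$, and $\omega=0$ exactly at critical exponents. If $q>\alpha$, then
$$a\alpha'=\Big(\frac1q-\frac12\Big)\alpha'>\frac2q-1\ge\beta e,$$
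so $\omega<0$ and $r^{\omega_+}=1\le\Gamma$. ∎

**Proof of Lemma 4.** Let $Z_t$ be the centered batch average formed at step $t$. Thus $Z_t=\operatorname{avg}N(W_t)$ if $j_t=0$, and $Z_t=\operatorname{avg}[N(W_t)-N(W_{\tau(t)})]$ otherwise.

*Step 1: how long an error persists.* The error $M_v-\nabla F(W_v)$ is the sum of $Z_t$ over $t=v,\tau(v),\tau(\tau(v)),\dots$, ending at a time of level $0$. A time $t$ occurs in this list only if $j_u>j_t$ for all $u\in(t,v]$.

Given the history through step $t$, the number of such $v\ge t$ depends only on future levels and has mean $2^{J-j_t}$. Therefore
$$\sum_{v<T}\mathbb E\|M_v-\nabla F(W_v)\|_q\le\sum_{t<T}\mathbb E\big[2^{J-j_t}\|Z_t\|_q\big].$$
For $t\ge1$, let $E_{t,j}$ be the conditional mean of $\|Z_t\|_q$ given steps $0,\dots,t-1$ and $j_t=j$. The level $j_t$ is independent of those steps, and $\Pr(j_t=j)\le2^{j-J}$. So the right side is at most
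$$2^J\,\mathbb E\|Z_0\|_q+\sum_{j=0}^J\sum_{t=1}^{T-1}\mathbb EE_{t,j}. \tag{6}$$

*Step 2: level zero.* Assumption 3 and admissibility give $\mathbb E\|Z_0\|_q\le8\theta_0\kappa$ and $E_{t,0}\le8\theta_0G_t$. These terms contribute at most $8\theta_0(\mathcal G+2^J\kappa)$ to (6).

*Step 3: a level $j\ge1$.* Write $\tau_j(t)=\max\{u<t:j_u<j\}$. Put $\widetilde G_0=\kappa$, and $\widetilde G_u=G_u$ for $u\ge1$.

Condition on steps $0,\dots,t-1$, and let $Y=N(W_t)-N(W_{\tau_j(t)})$ for a fresh sample. Assumption 3 gives
$$|Y|_{2,\alpha}\le\sigma\big(G_t+\widetilde G_{\tau_j(t)}\big).$$
For the other norm, telescope $Y$ along the iterates from $\tau_j(t)$ to $t$. Minkowski's inequality, Assumption 4 and Lemma 1 give
$$|Y|_{q,\beta}\le2\delta\eta\sum_{u=\tau_j(t)}^{t-1}G_u.$$

We now sum these bounds over $t$. Let $\Lambda_u$ be the number of $t>u$ such that no time in the open interval $(u,t)$ has level below $j$. It is a function of $j_{u+1},j_{u+2},\dots$ and has mean $2^{J-j+1}$.

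The relation $\tau_j(t)\le u<t$ holds for exactly $\Lambda_u$ values of $t$. The equality $\tau_j(t)=u$ requires, in addition, that $j_u<j$. For $u\ge1$, the variables $G_u$, $j_u$ and $\Lambda_u$ are independent, and $\Pr(j_u<j)=2^{j-1-J}$. Consequently,
$$\sum_{t=1}^{T-1}\mathbb E\widetilde G_{\tau_j(t)}\le\mathcal G+2^{J-j+1}\kappa,\qquad\sum_{t=1}^{T-1}\mathbb E\sum_{u=\tau_j(t)}^{t-1}G_u\le2^{J-j+1}\mathcal G.$$
By admissibility of $(A_j,B_j)$ and $2^J\eta\le\ell$,
$$\sum_{t=1}^{T-1}\mathbb EE_{t,j}\le8A_j\sigma k_j^{-1/\alpha'}(2\mathcal G+2^J\kappa)+32B_j\delta\ell\,2^{-j}k_j^{-1/\beta'}\mathcal G\le32\theta_j(\mathcal G+2^J\kappa).$$

Insert Steps 2 and 3 into (6), and use $32\sum_j\theta_j\le\epsilon/16$. ∎

## C The Lower Bound

The construction combines known ingredients. The chain function and soft projection are from Carmon et al. (2020). Hiding the next coordinate behind a rare event is from Arjevani et al. (2023), and Jiang (2026) also does this inside the sample function. Revealing one row per sample follows Zhang & Lin (2026). Here we need two couplings of the rows, one for each side of the phase transition.

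### C.1 The Building Block

Let $\Psi(x)=\exp(1-(2x-1)^{-2})$ for $x>1/2$, and $\Psi(x)=0$ otherwise. Let $\Phi(x)=\int_{-\infty}^x\exp((1-t^2)/2)\,dt$. For $y\in\mathbb R^H$, with $y_0=1$, put
$$h_i(y)=\Psi(-y_{i-1})\Phi(-y_i)-\Psi(y_{i-1})\Phi(y_i),\qquad F_H=\sum_{i=1}^Hh_i.$$
Unsubscripted norms below are Euclidean. We use these facts (Carmon et al., 2020, Lemmas 1–3):

- $\Psi$ and $\Phi$ are smooth, and they and their first two derivatives are bounded.
- $F_H(0)-\inf F_H\le12H$, $\|\nabla F_H\|\le23\sqrt H$, and $\nabla F_H$ is Lipschitz with an absolute constant.
- If $|y_H|<1$, then some $i$ satisfies $|y_i|<1$ and $|\partial_iF_H(y)|>1$.

Choose smooth $\chi,\zeta:\mathbb R\to[0,1]$ such that $\chi=0$ on $[-\frac14,\frac14]$, $\chi=1$ outside $(-\frac12,\frac12)$, $\zeta(0)=1$, and $\zeta=0$ on $[1,\infty)$. Define
$$\varphi(y)=\sum_{i=1}^H\zeta\Big(\sum_{l\ge i}\chi(y_l)^2\Big)h_i(y).$$

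Let $R_0=230\sqrt H$, $s(x)=(1+\|x\|^2/R_0^2)^{1/2}$ and $P(x)=x/s(x)$. For a matrix $U$ with orthonormal columns $u_1,\dots,u_H$, set $y=U^\top P(x)$ and
$$\widehat F_U(x)=F_H(y)+\|x\|^2/10,\qquad\widehat\varphi_U(x)=\varphi(y).$$

**Lemma 5.**

1. *$|\widehat\varphi_U|$, $\|\nabla\widehat\varphi_U\|$, and the Lipschitz constants of $\nabla\widehat\varphi_U$ and $\nabla\widehat F_U$ are bounded by an absolute constant. Also $\widehat F_U(0)-\inf\widehat F_U\le12H$.*
2. *On the open set $\{y:|y_l|<\frac14\text{ for all }l>k\}$, the functions $F_H$ and $\varphi$ depend only on $y_1,\dots,y_{k+1}$, and $F_H-\varphi$ depends only on $y_1,\dots,y_k$.*
3. *If $|y_H|<1$, then $\|\nabla\widehat F_U(x)\|\ge1/2$.*

The lemma is proved in Section C.3.

### C.2 Proof of Theorem 4

**The instance.** Take $W_0=0$. Let $R=r$ if $q<2$, and $R=1$ otherwise, so that $\rho=R^{1/q-1/2}$.

Select $R$ disjoint blocks of $Hd$ columns, where $d$ will be large. Let $x_j\in\mathbb R^{Hd}$ be the part of row $j$ of $W$ in block $j$. A matrix supported on these entries has the norms of its rows as singular values. Projection onto these entries is an average of row and column sign changes, so
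$$\big\|(\|x_j\|)_{j\le R}\big\|_{\ell_v}\le\|W\|_v\qquad(1\le v\le\infty). \tag{7}$$

Split each block into $H$ groups of $d$ coordinates. Let $u_{j,i}$ have independent uniform entries $\pm d^{-1/2}$ on group $i$ and zeros elsewhere, independently over $(j,i)$. Put $U_j=(u_{j,1},\dots,u_{j,H})$.

A sample is a vector $z\in\{0,1\}^R$ with $\mathbb Ez_j=\pi$. Its law, and two exponents $\mathsf u,\mathsf v$, are as follows.

- If $\Gamma=1$, all $z_j$ are equal. Set $(\mathsf u,\mathsf v)=(1/2,1/q)$.
- If $\Gamma>1$, at most one $z_j$ is nonzero. Set $(\mathsf u,\mathsf v)=(1/\alpha,1/\beta)$. This case has $q<2$ and requires $R\pi\le1$.

With $g=8\epsilon R^{-1/q}$ and a scale $\lambda>0$, define
$$f(W;z)=g\lambda\sum_{j=1}^R\Big[\widehat F_{U_j}(x_j/\lambda)+\Big(\frac{z_j}\pi-1\Big)\widehat\varphi_{U_j}(x_j/\lambda)\Big]+\text{const}.$$
The sum is bounded below uniformly in $z$ and the $U_j$, so a deterministic constant makes $f\ge0$. The oracle is unbiased, and the gap is at most $12g\lambda RH$.

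**Checking the assumptions.** By Lemma 5 and (7), Assumption 2 holds with constant $C_1g/\lambda$, where $C_1$ is absolute.

The noise is $X-\mathbb EX$, where row $j$ of $X$ is $g(z_j/\pi)\nabla\widehat\varphi_{U_j}(x_j/\lambda)$. Centering increases each moment norm by at most a factor of two. Let $d_j=\|x_j-x_j'\|$ for two points $W,W'$.

Under the first law, all rows of $X$ appear together with probability $\pi$. Under the second, the rows appear on disjoint events of probability $\pi$ each. After enlarging $C_1$, both cases give
$$|N(W)|_{2,\alpha}\le C_1gR^{\mathsf u}\pi^{-1/\alpha'},$$
$$|N(W)-N(W')|_{q,\beta}\le\frac{C_1g}\lambda\pi^{-1/\beta'}\|(d_j)\|_{\ell_{1/\mathsf v}}\le\frac{C_1g}\lambda\pi^{-1/\beta'}R^{\mathsf v-1/p}\|W-W'\|_p.$$
The last step uses (7), and $1/\mathsf v\le2\le p$ when $R>1$.

**Choosing the parameters.** In both cases, direct substitution shows
$$b_*=(R^{1/q-\mathsf u}\sigma/\epsilon)^{\alpha'},\qquad V=R^{1/q-\mathsf v}\,b_*^{1/\beta}\,\delta\Delta/\epsilon^2.$$
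For $\Gamma>1$, the second identity uses $(1/\alpha-1/2)\alpha'=\alpha'/2-1$. Now set
$$\pi=\frac{(8C_1)^{\alpha'}}{b_*},\qquad\lambda=C_1g\max\Big\{\frac1L,\ \frac{R^{\mathsf v-1/p}\pi^{-1/\beta'}}\delta\Big\},\qquad H=\Big\lfloor\frac\Delta{12g\lambda R}\Big\rfloor.$$
The condition $\sigma\ge8C_1r_*\epsilon$ ensures $\pi\le1$ in the first case and $R\pi\le1$ in the second. Assumptions 1–4 then hold.

Since $g^2R=64\epsilon^2/\rho^2$, the expression inside the floor is at least a constant times $\min\{D,V/b_*\}$. By the hypotheses, $H\ge1$ and
$$H/\pi\ge c\min\{Db_*,V\}. \tag{8}$$

**Bounding progress.** Suppose an algorithm uses at most $H/(16\pi)$ rounds in expectation on each of these instances. Let $n_0=\lfloor H/(4\pi)\rfloor$. By Markov's inequality, it stops within $n_0$ rounds with probability at least $3/4$. Treat its output as a query in the following round.

Draw the samples $z^{(1)},\dots,z^{(n_0)}$ in advance, and let $k_j(t)=\sum_{s\le t}z_j^{(s)}$. Consider an auxiliary run in which the answers in round $t$ are computed after replacing every $u_{j,i}$ with $i>k_j(t)$ by zero.

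Condition on the samples and the algorithm's random seed. In the auxiliary run, the queries of round $t+1$ are independent of the vectors $u_{j,i}$ with $i>k_j(t)$. For each such query and vector,
$$\mathbb E\langle u_{j,i},P(x_j/\lambda)\rangle^2\le R_0^2/d.$$
There are at most $K(n_0+1)RH$ of these inner products. For large $d$, Chebyshev's inequality shows that all have absolute value below $1/4$ with probability at least $7/8$.

On this event the true and auxiliary runs agree, by induction on the round. Indeed, apply Lemma 5(2) with $k=k_j(t)$ near a query of round $t+1$. If $z_j^{(t+1)}=0$, row $j$ depends on $U_j$ only through $F_H-\varphi$, and hence only through its first $k$ columns. If $z_j^{(t+1)}=1$, it depends only on the first $k+1$ columns. In both cases the replacement leaves values and gradients unchanged.

For each $j$, Markov's inequality gives $\Pr(k_j(n_0)\ge H)\le n_0\pi/H\le1/4$. So with probability at least $1-\frac14-\frac18-\frac14=\frac38$, the output has $|y_H|<1/4$ in row $j$. By Lemma 5(3), that row of the gradient then has norm at least $g/2$. Hence
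$$\mathbb E\|\nabla F(\widehat W)\|_q\ge R^{1/q-1}\cdot R\cdot\frac38\cdot\frac g2=\frac32\epsilon.$$
The same inequality holds for some fixed choice of the $U_j$. A successful algorithm therefore needs more than $H/(16\pi)$ expected rounds on some instance. By (8), this gives the term $\min\{V,Db_*\}$.

For the term $D$, repeat the argument with $z_j\equiv1$, $\pi=1$ and $\lambda=C_1g/L$. The noise vanishes and $H\ge cD$. The larger of the two bounds is at least half their sum. ∎

### C.3 Proof of Lemma 5

*Part 1.* The $i$-th summand of $\varphi$ and all its derivatives vanish outside
$$O_i=\{y:|y_{i-1}|>\tfrac12,\ |y_l|<\tfrac12\text{ for all }l\ge i\}.$$
These sets are disjoint, so it suffices to bound one summand.

Let $Q=\sum_{l\ge i}\chi(y_l)^2$. The summand and its derivatives vanish unless $Q<1$. There $\|\nabla Q\|\le2\sup|\chi'|$, and $\nabla^2Q$ is diagonal with bounded entries. The function $h_i$ depends on at most two coordinates and has bounded derivatives up to order two. Thus $\varphi$, $\nabla\varphi$ and $\nabla^2\varphi$ are bounded by absolute constants.

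The Jacobian of $P$ is $(I-PP^\top/R_0^2)/s$. It has norm at most $1/s$ and is $O(1/R_0)$-Lipschitz. The derivative bounds follow from the chain rule and $\|\nabla F_H\|\le R_0/10$. The gap bound holds because the quadratic term is nonnegative and vanishes at $0$.

*Part 2.* The claim is trivial for $k\ge H$. Otherwise, on the given set, $h_i=0$ for $i\ge k+2$ and $\chi(y_l)=0$ for $l>k$. All cutoff factors therefore depend only on $y_1,\dots,y_k$, and the factor multiplying $h_{k+1}$ equals $1$. Hence $h_{k+1}$ cancels in $F_H-\varphi$.

*Part 3.* If $\|x\|\ge R_0/2$, then $s\ge\sqrt5/2$, and
$$\|\nabla\widehat F_U(x)\|\ge\frac{\|x\|}5-\frac{23\sqrt H}s\ge23\sqrt H\Big(1-\frac2{\sqrt5}\Big)>\frac12.$$
Otherwise $1\le s\le\sqrt5/2$ and $\|y\|\le R_0/2$. Choose $i$ with $|y_i|<1$ and $|\partial_iF_H(y)|>1$. Then
$$\langle u_i,\nabla\widehat F_U(x)\rangle=\frac1s\Big(\partial_iF_H(y)-\frac{y_i\langle y,\nabla F_H(y)\rangle}{R_0^2}\Big)+\frac{s\,y_i}5.$$
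Its absolute value is at least $\frac2{\sqrt5}-\frac1{20}-\frac{\sqrt5}{10}>\frac12$. ∎
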